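# Power and exponential cones: exact lifts and their arithmetic obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Power and exponential cones are known from experience to model most convex constraints that arise in practice. We prove a general theorem behind this observation. Consider a convex function of any number of variables, built from polynomials and the exponential by composition and nonsingular implicit equations. If its Hessian has constant rank, then its epigraph over any polytope in its domain has an exact lift over finitely many exponential cones. If powers $t^\alpha$ replace the exponential, the power cones with those exponents suffice. We then find an arithmetic obstruction at singular points. For a cone that lifts to power cones, the optimal error bound exponent at a unique feasible point is a subtraction-free rational expression in their weights. This yields a complete classification of the generalized power cones and $p$-cones that a given family of power cones can represent. The classification is unchanged if all semialgebraic convex cones are also allowed.

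## 1. Introduction

Let $\mathfrak F$ be a family of closed convex cones, regarded as the cones that a solver accepts. A convex set $\mathcal S$ is *$\mathfrak F$-representable*, or *has a lift over $\mathfrak F$*, if

$$\mathcal S=\pi\big((\mathcal L+a)\cap\mathcal K\big),\tag{Lift}$$

where $\mathcal K$ is a finite product of members of $\mathfrak F$ and half-lines, $\mathcal L$ is a subspace, and $\pi$ is linear. We ask which sets are representable when $\mathfrak F$ consists of generalized power cones

$$\mathcal P^{\boldsymbol\alpha}_{m,n}=\Big\{(\bar x,\tilde x)\in\mathbb R^m\times\mathbb R^n_+\ \Big|\ \|\bar x\|\le\prod_{j=1}^n\tilde x_j^{\alpha_j}\Big\},\qquad \boldsymbol\alpha\in(0,1)^n,\quad\sum_j\alpha_j=1,$$

or of the exponential cone $\mathcal K_{\exp}=\operatorname{cl}\{(u,v,w)\mid v>0,\ u\ge ve^{w/v}\}$. We write $\mathcal P^\alpha$ for the three-dimensional cone $\mathcal P^{(\alpha,1-\alpha)}_{1,2}$.

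Lubin et al. [16] found that, once these cones are available, every convex instance of MINLPLib2 has a conic formulation. Lin, Lindstrom, Lourenço and Pong [15] cite this as a motivation for their study of $\mathcal P^{\boldsymbol\alpha}_{m,n}$. They determine its optimal error bounds, and then its automorphism group, using the fact that linear isomorphisms preserve error bound exponents. Two questions arise. Is there a theorem behind the empirical reach of these cones? And do error bound exponents also constrain lifts, which are far more flexible than isomorphisms?

For semialgebraic sets there is a general theory. Helton and Nie [11, 12] constructed semidefinite lifts of compact convex sets under positive curvature assumptions. Scheiderer [20] showed that second-order cones suffice for bodies with Nash-smooth, positively curved boundary. For the cones considered here, the positive results we know of are composition rules and particular constructions. For instance, rational power cones lift to second-order cones [1, 2, 21], and all power cones lift to exponential cones [4, 9]. The obstructions of Fawzi [7] and Saunderson [19] rest on neighborliness and do not distinguish one three-dimensional power cone from another.

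Our main contributions are the following.

1. We prove that every convex *elementary* function with Hessian of constant rank has an exact lift over each polytope in its domain (Theorem 3.5). No convexity assumption is made on the subexpressions of its formula. This gives a Helton–Nie theorem for exponential and power cones in every dimension (Corollary 3.6). For the exponential cone, the result is optimal up to nowhere dense sets (Corollary 3.7).

2. We determine the error bound exponents that can occur, at a unique feasible point, for cones that lift to given power cones (Theorem 4.4).

3. We prove that $\mathcal P^{\boldsymbol\beta}_{m,n}$ lifts to a family of generalized power cones if and only if every $\beta_j$ is obtained from their weights by addition, multiplication and division (Theorem 5.1).

As an example of the first result, take any points $a_j\in\mathbb R^n$ and scalars with $\sum_j|c_j|<1$. Then $\|x\|^2+\sum_jc_je^{-\|x-a_j\|^2}$ has an exact exponential cone formulation on every box. As an example of the third, $\mathcal P^{1/\pi}$ lifts to copies of $\mathcal P^{2/\pi}$, but $\mathcal P^{2/\pi}$ does not lift to copies of $\mathcal P^{1/\pi}$, even with semidefinite constraints added. It does lift once arbitrarily small neighborhoods of its two singular rays are cut off. We make no claim about the size of the lifts.

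Section 2 collects preliminaries. Section 3 constructs the lifts, and Section 4 proves the obstruction. Section 5 applies both to generalized power cones.

## 2. Notation and preliminaries

The dual of a cone $\mathcal K$ is $\mathcal K^*$. For a symmetric matrix $H$ we write $H[v]=\langle v,Hv\rangle$. Throughout, $A\subseteq(0,1)$ is a nonempty set, and

$$\mathfrak E=\{\mathcal K_{\exp}\},\qquad\mathfrak P(A)=\{\mathcal P^\alpha\mid\alpha\in A\}.$$

The family $\mathfrak P^+(A)$ consists of $\mathfrak P(A)$ and all closed convex semialgebraic cones. By [15, Section 3], the proper faces of $\mathcal P^\alpha$ have dimension at most one, and

$$(\mathcal P^\alpha)^*=\Big\{(w',u',v')\in\mathbb R\times\mathbb R_+^2\ \Big|\ |w'|\le\Big(\frac{u'}{\alpha}\Big)^\alpha\Big(\frac{v'}{1-\alpha}\Big)^{1-\alpha}\Big\}.\tag{2.1}$$

Representability is preserved by finite products, sums and intersections, and by affine images and preimages. If the set $\mathcal S$ in (Lift) is nonempty and compact, then

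$$\{\theta(x,1)\mid x\in\mathcal S,\ \theta\ge0\}=\{(\pi\xi,\theta)\mid\xi\in(\mathcal L+\theta a)\cap\mathcal K,\ \theta\ge0\},\tag{2.2}$$

because for $\theta=0$ the vector $\pi\xi$ is a recession direction of $\mathcal S$. Adding such cones shows that the convex hull of finitely many compact representable sets is representable.

**Definition 2.1 (Elementary functions).** The *basic function* of $\mathfrak E$ is $e^t$. The basic functions of $\mathfrak P(A)$ are $t^\alpha$ on $t>0$, for $\alpha\in A$. For either family $\mathfrak F$, the *$\mathfrak F$-elementary germs* form the smallest class of real analytic germs that

- contains all germs of real polynomials and of basic functions,
- is closed under composition, and
- contains the components of the local inverse of any map with elementary components and invertible Jacobian.

A function is $\mathfrak F$-elementary if all its germs are.

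The class is closed under division by nonvanishing functions, roots of positive functions, and solution of nonsingular implicit equations. For $\mathfrak E$, it contains the logarithm and all real powers on $(0,\infty)$.

**Definition 2.2 (Admissible exponents).** Let $\mathbb S(A)$ be the smallest subset of $(0,\infty)$ that contains $\alpha$ and $1-\alpha$ for all $\alpha\in A$ and is closed under addition, multiplication and division. A number $\beta$ is *$A$-admissible* if both $\beta$ and $1-\beta$ lie in $\mathbb S(A)$.

Note that $\mathbb S(A)$ contains all positive rationals.

Unless stated otherwise, *definable* means definable, with real parameters, in the real field expanded by all real power functions. Section 4 uses the following known facts.

**(F1)** This structure is o-minimal, and every nonzero definable germ at $0^+$ is asymptotic to $ct^\lambda$ for some $c\ne0$ and $\lambda\in\mathbb R$ [17]. By o-minimality, definable families of nonempty sets have definable selections, and definable germs at $0^+$ are differentiable and form a real closed field $\mathbb H$ [6].

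**(F2)** The field $\mathbb H$ embeds, as an ordered field over $\mathbb R$, in the real closed field $\mathbb R((t^{\mathbb R}))$ of Hahn series. The embedding sends a germ asymptotic to $ct^\lambda$ to a series with lowest exponent $\lambda$. This is a case of Kaplansky's embedding theorem [14].

## 3. Exact lifts of elementary convex functions

In this section, $\mathfrak F$ is $\mathfrak E$ or $\mathfrak P(A)$. A function $k(x,y)$ on $V\times V$, which we call a *kernel*, is *factorable* if

$$k(x,y)=\langle a(x),b(y)\rangle$$

for some maps $a:V\to\mathcal K$ and $b:V\to\mathcal K^*$, with $\mathcal K$ as in (Lift). No regularity of $a$ or $b$ is required. For a function $g$, put

$$\Delta g=g(x)-g(y),\qquad B_g(x,y)=\Delta g-\langle\nabla g(y),x-y\rangle.$$

Following the factorization principle of Gouveia, Parrilo and Thomas [10], we obtain a lift of the epigraph of $f$ by factoring $B_f$. Our approach is to show that second-order Taylor expansion remains valid when "nonnegative" is replaced by "factorable". The treatment of kernels as tensors is related to Scheiderer's tensor evaluation [20].

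### 3.1 A calculus of factorable kernels

Fix $p\in\mathbb R^n$. Write $k\succeq k'$ if $k-k'$ is factorable on $V\times V$ for some neighborhood $V$ of $p$. Write $|k|\preceq k'$ if $k'\pm k\succeq0$.

These relations imply the corresponding pointwise inequalities near $(p,p)$. They can be added, multiplied by $a(x)b(y)$ with $a,b\ge0$, and pulled back by a continuous map applied to both variables.

A *multiplier* is a finite sum $\sum_ja_j(x)b_j(y)$ with $a_j,b_j$ real and continuous near $p$. Multipliers form an algebra. Finally, set

$$\tau(h)=e^h-1-h,\qquad\tau_\alpha(h)=\alpha e^h+1-\alpha-e^{\alpha h}.$$

**Lemma 3.1.** *Let $m$ be a multiplier and let $g,g_1,\dots,g_N$ be continuous near $p$.*

*(i) If $m(p,p)>0$ and $k\succeq0$, then $mk\succeq0$.*

*(ii) If $|k|\preceq k'$ and $c>|m(p,p)|$, then $|mk|\preceq ck'$.*

*(iii) For $\mathfrak E$ we have $\tau(\Delta g)\succeq0$. For $\mathfrak P(A)$ and $\alpha\in A$ we have $\tau_\alpha(\Delta g)\succeq0$.*

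*(iv) Every positive semidefinite quadratic form in $\Delta g_1,\dots,\Delta g_N$ with constant coefficients is $\succeq0$.*

*Proof.* (i) Write $m=m(p,p)+\sum_ja_j(x)b_j(y)$ with $a_j(p)b_j(p)=0$ for each $j$. On a small neighborhood there are bounds $|a_j|\le A_j$ and $|b_j|\le B_j$ with $\sum_jA_jB_j\le m(p,p)$. The identity

$$2(A_jB_j+a_jb_j)=(A_j+a_j)(B_j+b_j)+(A_j-a_j)(B_j-b_j)$$

then expresses $m$ as a finite sum of products $a(x)b(y)$ with $a,b\ge0$.

(ii) Apply (i) to $2(ck'\pm mk)=(c+m)(k'\pm k)+(c-m)(k'\mp k)$.

(iii) For $\mathcal K_{\exp}$, take

$$a(x)=(e^{g(x)},1,g(x)),\qquad b(y)=(e^{-g(y)},g(y)-1,-1).$$

Here $b(y)$ lies in the dual cone because $\tau\ge0$. For $\mathcal P^\alpha$, use (2.1) and take

$$a(x)=(e^{\alpha g(x)},e^{g(x)},1),\qquad b(y)=(-e^{-\alpha g(y)},\alpha e^{-g(y)},1-\alpha).$$

(iv) After diagonalizing the form, it suffices to treat $(\Delta g)^2$. Adding a constant, we may assume $g>0$. With $h=\Delta\log g$,

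$$(\Delta g)^2=g(x)g(y)(e^h+e^{-h}-2).\tag{3.1}$$

Direct expansion gives

$$e^h+e^{-h}-2=\tau(h)+\tau(-h),\tag{3.2}$$

$$\alpha(1-\alpha)(e^h+e^{-h}-2)=e^{-\alpha h}\tau_\alpha(h)+(\alpha e^h+1-\alpha)\tau_\alpha(-h).\tag{3.3}$$

The claim follows from (i) and (iii). ∎

Identity (3.3) is a form of the Daróczy–Páles identity [5].

Put $q=\|\Delta x\|^2$, where $\Delta x=x-y$. Call $k$ *controlled* if $|k|\preceq Cq$ for some $C$. Write $k\equiv k'$ if $|k-k'|\preceq\epsilon q$ for every $\epsilon>0$. The neighborhood and the number of cones may depend on $\epsilon$.

By Lemma 3.1, quadratic forms in $\Delta x$ are controlled, and multiplication by a multiplier preserves both control and $\equiv$. Moreover,

$$mk\equiv m(p,p)\,k\qquad\text{for every multiplier }m\text{ and controlled }k.\tag{3.4}$$

An analytic germ $g$ at $p$ is *tame* if $B_g\equiv\frac12\nabla^2g(p)[\Delta x]$. In that case $B_g$ is controlled.

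**Lemma 3.2.** *If $g,h$ are analytic at $p$ and $B_g,B_h$ are controlled, then*

$$\Delta g\,\Delta h\equiv\langle\nabla g(p),\Delta x\rangle\langle\nabla h(p),\Delta x\rangle.$$

*Proof.* Let $\ell_g=\langle\nabla g(y),\Delta x\rangle$, so that $\Delta g=\ell_g+B_g$. Then

$$\Delta g\,\Delta h-\ell_g\ell_h=\Delta h\,B_g+\ell_gB_h.\tag{3.5}$$

The multipliers $\Delta h$ and $\ell_g$ vanish at $(p,p)$, so the right side is $\equiv0$ by (3.4). Applying (3.4) to the coefficients of $\ell_g\ell_h$ finishes the proof. ∎

**Proposition 3.3.** *Tame germs include the polynomials and are closed under composition and local inversion.*

*Proof.* For a map $g=(g_1,\dots,g_N)$ and a function $h$, we have the exact chain rule

$$B_{h\circ g}(x,y)=B_h(g(x),g(y))+\sum_j\partial_jh(g(y))\,B_{g_j}(x,y).\tag{3.6}$$

Suppose that the $g_j$ are tame at $p$. Put $J=Dg(p)$ and $H=\nabla^2h(g(p))$, and let

$$R=B_h(g(x),g(y))-\tfrac12H[\Delta g].$$

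Lemma 3.2 gives $H[\Delta g]\equiv H[J\Delta x]$ and $\|\Delta g\|^2\equiv\|J\Delta x\|^2$. Together with (3.4), (3.6) and the ordinary chain rule, this yields

$$B_{h\circ g}-\tfrac12\nabla^2(h\circ g)(p)[\Delta x]\equiv R.\tag{3.7}$$

If $h$ is tame at $g(p)$, pulling back by $g$ gives $|R|\preceq\epsilon\|\Delta g\|^2$ for every $\epsilon>0$. Since $\|\Delta g\|^2$ is controlled, $R\equiv0$. So $h\circ g$ is tame.

Next suppose that $J$ is invertible and $h$ is a component of $g^{-1}$. Then $h\circ g$ is linear, so (3.7) gives $R\equiv0$. Also $\|\Delta g\|^2\succeq cq$ for some $c>0$. Hence $|R|\preceq\epsilon\|\Delta g\|^2$ for every $\epsilon>0$. Pulling back by $g^{-1}$ shows that $h$ is tame.

Finally, polynomials of degree at most two satisfy the definition of tameness with equality, and every polynomial is a composition of these. ∎

The next proposition is the key step. A cone constraint supplies only a one-sided inequality, whereas tameness requires two-sided bounds of arbitrary precision. We obtain them by passing to $N$-th roots, a device also used to approximate the logarithm in [8]. Here the error is itself bounded by a factorable kernel, which is what makes the final lift exact.

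**Proposition 3.4.** *The basic functions of $\mathfrak F$ are tame. Consequently, every $\mathfrak F$-elementary germ is tame.*

*Proof.* By translation or scaling, it suffices to treat $\varphi(x)=e^x$ at $p=0$ and $\varphi(x)=x^\alpha$ at $p=1$. Fix a positive integer $N$ and put $G=\varphi^{1/N}$, so that $G(p)=1$. We claim that, for some constant $c_N$,

$$|B_G-c_Nq|\preceq6N^{-2}q.\tag{3.8}$$

*Case 1: $\varphi=e^x$.* With $h=\Delta x/N$, we have $B_G=G(y)\tau(h)$. By (3.1) and (3.2),

$$0\preceq B_G\preceq(\Delta G)^2/G(x)\preceq2(\Delta G)^2.$$

The multiplier $\Delta G+\ell_G$ vanishes at $(p,p)$. So (3.5) and Lemma 3.1(ii) give

$$(\Delta G)^2-\ell_G^2=(\Delta G+\ell_G)B_G\preceq\tfrac12(\Delta G)^2.$$

Thus $(\Delta G)^2\preceq2\ell_G^2\preceq3N^{-2}q$, and (3.8) holds with $c_N=0$.

*Case 2: $\varphi=x^\alpha$.* The function $U=x^{1/N}$ is tame by Proposition 3.3. Put $h=\Delta\log U$. By (3.1), (3.3) and Lemma 3.2,

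$$0\preceq\tau_\alpha(h)\preceq\frac{\alpha(1-\alpha)e^{\alpha h}}{U(x)U(y)}(\Delta U)^2\equiv\alpha(1-\alpha)N^{-2}q.$$

In particular, $|\tau_\alpha(h)|\preceq N^{-2}q$. Since $G=U^\alpha$, direct computation gives

$$B_G=\alpha\frac{G(y)}{U(y)}B_U-G(y)\tau_\alpha(h).$$

The first term is $\equiv\frac\alpha2U''(1)q$. This proves (3.8) in Case 2.

In both cases, apply (3.6) to $\varphi=G^N$. The polynomial $t^N$ is tame, and $B_G$ is controlled by (3.8). Hence Lemma 3.2 and (3.4) give

$$B_\varphi\equiv\tfrac12N(N-1)G'(p)^2q+NB_G.$$

By (3.8), there is a constant $d_N$ with $|B_\varphi-d_Nq|\preceq7N^{-1}q$. Reading this pointwise, dividing by $q$ and letting $x,y\to p$, we obtain $|\frac12\varphi''(p)-d_N|\le7/N$. Therefore

$$\big|B_\varphi-\tfrac12\varphi''(p)q\big|\preceq14N^{-1}q.$$

Since $N$ was arbitrary, $\varphi$ is tame. The last assertion follows from Proposition 3.3. ∎

### 3.2 Deducing the lifts

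**Theorem 3.5 (Exact lifts of elementary convex functions).** *Let $\mathfrak F$ be $\mathfrak E$ or $\mathfrak P(A)$. Let $f$ be convex and $\mathfrak F$-elementary on an open convex set $\Omega\subseteq\mathbb R^n$, with Hessian of constant rank. Then, for every polytope $\mathcal D\subset\Omega$, the set*

$$\{(x,t)\mid x\in\mathcal D,\ f(x)\le t\}$$

*is $\mathfrak F$-representable.*

*Proof.* We first show that $B_f\succeq0$ at every $p\in\Omega$. Let $r$ be the rank of the Hessian. If $r=0$, then $B_f=0$. If $r=n$, then Proposition 3.4 and Lemma 3.1(iv) give, for small $\epsilon>0$,

$$B_f\succeq\tfrac12\nabla^2f(p)[\Delta x]-\epsilon q\succeq0.$$

Let $0<r<n$. Choose linear coordinates $x=(s,w)\in\mathbb R^r\times\mathbb R^{n-r}$ in which $\nabla^2_{ss}f(p)$ is positive definite, and put $\eta(x)=\nabla_sf(x)$. The map $x\mapsto(\eta(x),w)$ sends a neighborhood $V$ of $p$ diffeomorphically onto a product of open balls $Y\times W$. We may assume that $\nabla^2_{ss}f$ is positive definite on $V$. Write the inverse map as $(s(\eta,w),w)$.

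The map $\nabla f$ has rank $r$ and includes $\eta$ among its components, so on $V$ it depends only on $\eta$. Each leaf $\{\eta=\text{const}\}$ is therefore the intersection of $V$ with a level set of $\nabla f$. Such a level set is the set of minimizers of $f$ minus a linear function. It is convex, $f$ is affine on it, and all its points share one tangent affine function. The leaf is also the graph of $s(\eta,\cdot)$ over $W$. Since this graph is locally convex, $s(\eta,\cdot)$ is affine.

Choose a simplex with vertices $w_0,\dots,w_{n-r}\in W$ that contains the $w$-coordinate of $p$ in its interior. Let $\theta_j(x)$ be the barycentric coordinates of the $w$-coordinate of $x$. Put $s_j(x)=s(\eta(x),w_j)$ and $f_j=f(\cdot,w_j)$. The preceding paragraph gives

$$B_f(x,y)=\sum_j\theta_j(x)\,B_{f_j}\big(s_j(x),s_j(y)\big).$$

Near $p$, each $\theta_j$ is positive and each $s_j$ is continuous. Each $f_j$ is elementary with positive definite Hessian at $s_j(p)$. The full rank case now gives $B_f\succeq0$.

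Next we construct local lifts. Let $Q\subset\Omega$ be a closed cube centered at $p$ such that $B_f(x,y)=\langle a(x),b(y)\rangle$ on $Q\times Q$, with $a(x)\in\mathcal K$ and $b(y)\in\mathcal K^*$. For $x\in Q$, we claim that $f(x)\le t$ if and only if there are $z\in\mathcal K$ and $\rho\ge0$ with

$$t-f(y)-\langle\nabla f(y),x-y\rangle=\rho+\langle z,b(y)\rangle\qquad\text{for all }y\in Q.\tag{3.9}$$

If $f(x)\le t$, take $z=a(x)$ and $\rho=t-f(x)$. For the converse, take $y=x$. The equations (3.9) define an affine subspace in the finitely many variables $(x,t,z,\rho)$. So the epigraph over $Q$ is representable.

Finally, we glue by convex hulls, as in [11]. Cover $\mathcal D$ by finitely many such cubes $Q_i$, and let $M$ bound $f$ on their union. The convex hull $\mathcal C$ of the compact sets $\{(x,t)\mid x\in Q_i,\ f(x)\le t\le M\}$ is representable. It lies in the epigraph of $f$ and contains the graph over $\mathcal D$. The required set is therefore $(\mathcal C+\{0\}\times\mathbb R_+)\cap(\mathcal D\times\mathbb R)$. ∎

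**Corollary 3.6 (A Helton–Nie theorem for power and exponential cones).** *Let $\mathcal S\subset\mathbb R^n$ be compact and convex. Suppose that near each boundary point $p$ it is defined by finitely many $\mathfrak F$-elementary inequalities $g_i\le0$ with $g_i(p)=0$, where each $g_i$ satisfies one of the following:*

*(i) $g_i$ is convex near $p$, with Hessian of constant rank;*

*(ii) $\nabla^2g_i(p)$ is positive definite on $\{\nabla g_i(p)\}^\perp$.*

*Then $\mathcal S$ is $\mathfrak F$-representable. In particular, this holds for every convex body whose boundary is positively curved and is locally a nonsingular zero set of an $\mathfrak F$-elementary function.*

*Proof.* In case (ii), replace $g_i$ by $g_i+Mg_i^2$ with $M$ large. This defines the same set near $p$ and has positive definite Hessian there. By Theorem 3.5, every point of $\mathcal S$ is the center of a cube $Q$ for which $\mathcal S\cap Q$ is representable. The set $\mathcal S$ is the convex hull of finitely many of these pieces. ∎

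For $A=\{1/2\}$, the last assertion is Scheiderer's theorem [20]. For the exponential cone, Theorem 3.5 has the following converse.

**Corollary 3.7 (Optimality of Theorem 3.5).** *Let $f$ be any convex function on an open convex set. The following two open sets have the same closure:*

*(i) the centers of cubes over which the epigraph of $f$ is $\mathfrak E$-representable;*

*(ii) the centers of cubes on which $f$ is definable, with parameters, in the real exponential field.*

*Proof.* A lift is a first-order definition, so the first set lies in the second. Conversely, suppose that $f$ is definable on a cube. By [13, 22], outside a nowhere dense set, $f$ is locally a coordinate of a nonsingular implicit solution of polynomial equations in the variables and their exponentials. It is therefore $\mathfrak E$-elementary there. Its Hessian has locally constant rank on a further dense open subset, where Theorem 3.5 applies. ∎

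## 4. Error bound exponents of representable cones

We now study singular boundary points by rescaling a factorization toward them. In the limit we obtain an identity between *signomials*, that is, finite sums $F(x)=\sum_\lambda c_\lambda x^\lambda$ on $x>0$ with real exponents. For a $\mathbb Q$-linear map $\psi:\mathbb R\to\mathbb R$, define

$$F^\psi(x)=\sum_\lambda c_\lambda x^{\psi(\lambda)}.$$

This is well defined and linear in $F$, because distinct powers are linearly independent. We will choose $\psi$ so that the two sides of the limiting identity acquire opposite signs.

### 4.1 Orderings and limits of factorizations

The first lemma is a variant of the Artin–Schreier argument for extending orderings.

**Lemma 4.1.** *Let $\gamma\in\mathbb R\setminus\mathbb S(A)$, and let finitely many pairs $(s_i,\lambda_i)\in\mathbb S(A)\times\mathbb R$ be given. There is a $\mathbb Q$-linear map $\psi:\mathbb R\to\mathbb R$ with*

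$$\psi(1)>0,\qquad\psi(\gamma)\le0,\qquad\operatorname{sign}\psi(s_i\lambda_i)=\operatorname{sign}\psi(\lambda_i)\quad\text{for all }i.$$

*Proof.* Write $\mathbb S=\mathbb S(A)$ and $\mathbb S_0=\mathbb S\cup\{0\}$. The set $\mathbb S_0-\mathbb S_0\gamma$ does not contain $-1$, since $-1=s-s'\gamma$ would give $\gamma=(1+s)/s'\in\mathbb S$. By Zorn's lemma, it lies in a maximal set $M\subset\mathbb R$ that omits $-1$ and is closed under addition and under multiplication by $\mathbb S$.

We claim that $M\cup(-M)=\mathbb R$. If neither $\lambda$ nor $-\lambda$ lay in $M$, maximality would give

$$-1=m+s\lambda=m'-s'\lambda$$

with $m,m'\in M$ and $s,s'\in\mathbb S$. Then $-1=(s'm+sm')/(s+s')\in M$, a contradiction.

Thus $M$ makes $\mathbb R/(M\cap-M)$ a totally ordered $\mathbb Q$-vector space. In this order, $1$ is positive and $\gamma$ is nonpositive. Multiplication by $s\in\mathbb S$ preserves signs, because $s^{-1}\in\mathbb S$ too.

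No nontrivial nonnegative rational combination of positive elements is zero. By Gordan's theorem over $\mathbb Q$, any finite set of positive elements therefore admits a $\mathbb Q$-linear functional on the quotient that is positive on it. Hence some $\psi$ reproduces the signs, in this order, of the finitely many numbers $1,\gamma,\lambda_i,s_i\lambda_i$. ∎

Part (i) of the next lemma rescales the coefficients of Hahn series. Maps of this kind were used to obstruct semidefinite lifts by Bodirsky, Kummer and Thom [3].

**Lemma 4.2.** *Let $\mathcal K$ be a closed convex cone, let $a:(0,\delta)\to\mathcal K$ and $b:(0,\delta)\to\mathcal K^*$ be definable, and put $k(x,y)=\langle a(x),b(y)\rangle$. Suppose that $k(y,y)=0$ for all $y$, and that $F(x)=\lim_{t\downarrow0}k(tx,t)$ is finite for all $x>0$.*

*(i) If $\mathcal K$ is semialgebraic, then $F$ is a signomial, and $F^\psi\ge0$ for every $\mathbb Q$-linear $\psi$.*

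*(ii) If $\mathcal K=\mathcal P^\alpha$, then for some $c\ge0$ and $\lambda,\nu\in\mathbb R$,*

$$F(x)=cx^\nu(x^\lambda-1)^2\qquad\text{or}\qquad F(x)=cx^\nu(\alpha x^\lambda+1-\alpha-x^{\alpha\lambda}).\tag{4.1}$$

*Proof.* (i) By (F1) and Gaussian elimination, the real span of the coordinate germs of $a$ has a basis $a_1,\dots,a_d$ with $a_j(t)\sim t^{\lambda_j}$ and distinct $\lambda_j$. Write $a=\sum_ja_je_j$ with constant vectors $e_j$, and put $b_j=\langle e_j,b\rangle$. Then

$$k(tx,t)=\sum_j\frac{a_j(tx)}{a_j(t)}\,a_j(t)b_j(t),\qquad\frac{a_j(tx)}{a_j(t)}\to x^{\lambda_j}.$$

Evaluate at $d$ points $x_l$ for which the matrix $(x_l^{\lambda_j})$ is invertible. This shows that each $a_j(t)b_j(t)$ has a finite limit $c_j$. Hence $F=\sum_jc_jx^{\lambda_j}$.

Use (F2) to regard $a$ and $b$ as vectors of Hahn series. They satisfy the polynomial sign conditions defining $\mathcal K$ and $\mathcal K^*$, respectively. For a fixed real $x>0$, the map

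$$\sigma:\ \sum_\lambda s_\lambda t^\lambda\mapsto\sum_\lambda s_\lambda x^{\psi(\lambda)}t^\lambda$$

is an automorphism of the ordered field of Hahn series that fixes $\mathbb R$. So $\sigma a$ also satisfies the sign conditions defining $\mathcal K$. Tarski's transfer principle gives

$$0\le\langle\sigma a,b\rangle=\sum_j\frac{\sigma a_j}{a_j}\,a_jb_j.$$

Up to infinitesimals, $\sigma a_j/a_j$ equals $x^{\psi(\lambda_j)}$ and $a_jb_j$ equals $c_j$. Thus $F^\psi(x)\ge0$.

(ii) Write $a=(w,u,v)$ and $b=(w',u',v')$. After shrinking $\delta$, every coordinate has constant sign, possibly zero. If $w=0$ or $w'=0$, then $k(y,y)=0$ forces $uu'=vv'=0$, and so $k=0$.

Otherwise, put $m=-ww'$. By $k(y,y)=0$, the weighted AM–GM inequality and (2.1),

$$m=uu'+vv'\ge\Big(\frac{uu'}{\alpha}\Big)^\alpha\Big(\frac{vv'}{1-\alpha}\Big)^{1-\alpha}\ge|ww'|>0.$$

Both weak inequalities must be equalities. So $uu'=\alpha m$, $vv'=(1-\alpha)m$ and $|w|=u^\alpha v^{1-\alpha}$. With $\rho=u/v$ and $T(r)=\alpha r+1-\alpha-r^\alpha$, we obtain

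$$k(tx,t)=m(t)\,\frac{v(tx)}{v(t)}\,T\Big(\frac{\rho(tx)}{\rho(t)}\Big).$$

By (F1), $v(tx)/v(t)\to x^\nu$ for some $\nu$, and there are three cases.

- If $\rho$ is constant near $0$, then $F=0$.
- If $\rho(t)\sim c't^\lambda$ with $\lambda\ne0$, the last factor tends to $T(x^\lambda)$. This gives the second form in (4.1).
- Otherwise, $\rho(t)-\rho_0\sim c't^\lambda$ with $\rho_0>0$ and $\lambda>0$. Since $T(r)\sim\frac12\alpha(1-\alpha)(r-1)^2$ as $r\to1$, the last factor is asymptotic to $c''t^{2\lambda}(x^\lambda-1)^2$, with $c''>0$ independent of $x$. This gives the first form.

In the last two cases, $c$ is finite because $F(2)$ is finite. ∎

### 4.2 Deducing the restriction on exponents

**Theorem 4.3.** *Let $\mathcal C\subseteq\mathbb R^2$ be $\mathfrak P^+(A)$-representable. Suppose that $\varphi(t)=\max\{z\mid(t,z)\in\mathcal C\}$ exists for small $t>0$, and that $\varphi(t)\sim ct^\beta$ as $t\downarrow0$, with $c>0$ and $0<\beta<1$. Then $\beta$ is $A$-admissible.*

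*Proof.* Write $\mathcal C=\pi(\mathcal V\cap\mathcal K)$, where $\mathcal V$ is affine and $\mathcal K=\prod_i\mathcal K_i$. Replace $\mathcal K$ by its smallest face containing $\mathcal V\cap\mathcal K$. Each factor is still semialgebraic or in $\mathfrak P(A)$, and now $\mathcal V$ meets $\operatorname{ri}\mathcal K$.

The function $\varphi$ is concave and definable. By (F1), it is differentiable for small $t$, and $t\varphi'(t)/\varphi(t)\to\beta$. For small $y>0$, the affine function

$$\ell_y(t,z)=\frac{\varphi(y)+\varphi'(y)(t-y)-z}{\varphi(y)}$$

has minimum zero on $\mathcal C$. Strong conic duality gives $b(y)\in\mathcal K^*$ with $\ell_y(\pi\xi)=\langle\xi,b(y)\rangle$ for all $\xi\in\mathcal V$. Choose also $a(x)\in\mathcal V\cap\mathcal K$ with $\pi a(x)=(x,\varphi(x))$. By (F1), both choices can be made definably.

The kernels $k_i(x,y)=\langle a_i(x),b_i(y)\rangle$ of the individual factors are nonnegative and sum to $\ell_y(x,\varphi(x))$. So they vanish for $x=y$, and each $k_i(tx,t)$ is bounded as $t\downarrow0$. Being definable in $t$, it has a limit $F_i(x)$. Passing to the limit in the sum gives

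$$\beta x+1-\beta-x^\beta=\sum_iF_i(x).$$

By Lemma 4.2, this is an identity of signomials. Hence, for every $\mathbb Q$-linear $\psi$,

$$\beta x^{\psi(1)}+1-\beta-x^{\psi(\beta)}=\sum_iF_i^\psi(x).\tag{4.2}$$

We have $F_i^\psi\ge0$ for each semialgebraic factor and for each $F_i$ of the first form in (4.1). The remaining terms are

$$F_i^\psi(x)=c_ix^{\psi(\nu_i)}\big(\alpha_ix^{\psi(\lambda_i)}+1-\alpha_i-x^{\psi(\alpha_i\lambda_i)}\big),\qquad\alpha_i\in A,\quad c_i\ge0.$$

Call $\psi$ *compatible* if, for each of these terms, the numbers $\psi(\lambda_i)$, $\psi(\alpha_i\lambda_i)$ and $\psi((1-\alpha_i)\lambda_i)$ have the same sign. If that sign is zero, the bracket vanishes. If it is negative, the bracket tends to $1-\alpha_i$ as $x\to\infty$. If it is positive, then $\psi(\lambda_i)>\psi(\alpha_i\lambda_i)>0$, and the bracket tends to $+\infty$. So for compatible $\psi$, the right side of (4.2) is nonnegative for large $x$.

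Suppose that $1-\beta\notin\mathbb S(A)$. Lemma 4.1, with $\gamma=1-\beta$, gives a compatible $\psi$ with $\psi(\beta)\ge\psi(1)>0$. The left side of (4.2) is then negative for all $x>1$, a contradiction.

Suppose that $\beta\notin\mathbb S(A)$. Apply Lemma 4.1 with $\gamma=\beta$ and negate the resulting map. This gives a compatible $\psi$ with $\psi(1)<0\le\psi(\beta)$. Again the left side of (4.2) is negative for all $x>1$, a contradiction. ∎

For a closed convex cone $\mathcal K$ and an affine space $\mathcal V$ that meets it, put

$$r(x)=\max\{\operatorname{dist}(x,\mathcal K),\operatorname{dist}(x,\mathcal V)\}.$$

As in [15], a *uniform Hölderian error bound with exponent $\gamma\in(0,1]$* holds if every bounded set has a constant $\kappa$ such that $\operatorname{dist}(x,\mathcal V\cap\mathcal K)\le\kappa\,r(x)^\gamma$ on that set.

**Theorem 4.4 (Error bound exponents under lifts).** *Let $\mathcal K$ be a closed $\mathfrak P^+(A)$-representable cone, and suppose that $\mathcal V\cap\mathcal K=\{x^*\}$. Then there is a largest exponent for which a uniform Hölderian error bound holds, and it is either $1$ or $A$-admissible.*

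*Proof.* For each signed coordinate vector $e$, the set

$$\mathcal C_e=\{(t,\langle e,x-x^*\rangle)\mid r(x)\le t,\ \|x-x^*\|\le1\}$$

is $\mathfrak P^+(A)$-representable. By compactness, the maximum $\varphi_e(t)$ in Theorem 4.3 exists and tends to $0$ as $t\downarrow0$. Taking $x=x^*+te$ shows that $\varphi_e(t)\ge t$ for $t\le1$. By (F1), $\varphi_e(t)\sim c_et^{\beta_e}$ with $c_e>0$ and $\beta_e\in(0,1]$. By Theorem 4.3, each $\beta_e$ is $1$ or $A$-admissible.

Put $\gamma=\min_e\beta_e$. For small $t$, the maximum of $\|x-x^*\|$ subject to $r(x)\le t$ and $\|x-x^*\|\le1$ lies between two positive multiples of $t^\gamma$. On a bounded set, $r$ is bounded away from zero outside any neighborhood of $x^*$. So the error bound holds with exponent $\gamma$ and with no larger one. ∎

**Remark 4.5 (Optimality of Theorem 4.4).** Every $A$-admissible $\beta$ occurs. Theorem 5.1 below shows that $\mathcal P^\beta$ is $\mathfrak P(A)$-representable. For $\mathcal V=\mathbb R\times\{(0,1)\}$, an error bound with exponent $\beta$ holds by [15, Theorem 3.10]. The points $(t^\beta,t,1)$ rule out any larger exponent.

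## 5. Application: lifts between generalized power cones

### 5.1 Some theoretical context

A weighted geometric mean can be viewed as a loaded die. Nesting two means corresponds to rolling two dice. Feeding the output back in as an input corresponds to rejecting an outcome and starting again. The constructive half of the next theorem transfers von Neumann's fair coin trick, and the rejection sampling used by Mossel and Peres [18], to this setting. For rational weights, formulations of this kind are well known [1, 2, 21]. The other half says that no other modeling device, and no semialgebraic cone, produces any further weights.

### 5.2 The classification

**Theorem 5.1 (Representability of generalized power cones).** *For $m\ge1$ and $n\ge2$, the following are equivalent:*

*(i) $\mathcal P^{\boldsymbol\beta}_{m,n}$ is $\mathfrak P(A)$-representable;*

*(ii) $\mathcal P^{\boldsymbol\beta}_{m,n}$ is $\mathfrak P^+(A)$-representable;*

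*(iii) $\beta_1,\dots,\beta_n\in\mathbb S(A)$.*

*The same holds for the $p$-cone $\{(x,s)\in\mathbb R^n\times\mathbb R\mid\|x\|_p\le s\}$ with $1<p<\infty$, when (iii) is replaced by $p-1\in\mathbb S(A)$.*

*Proof.* Clearly (i) implies (ii). Assume (ii), and consider the slice with $\bar x=(z,0,\dots,0)$, $\tilde x_j=t$, and all other entries of $\tilde x$ equal to $1$. Theorem 4.3 applies with $\varphi(t)=t^{\beta_j}$ and gives (iii).

Assume (iii). Call a vector $\theta$ with positive entries *good* if the set of nonnegative $(z,x)$ with

$$z^{\sum_j\theta_j}\le\prod_jx_j^{\theta_j}$$

is $\mathfrak P(A)$-representable. Goodness is preserved by scaling and permuting, and by three further operations:

- taking the tensor product of two good vectors, by nesting the inequalities;
- replacing two entries by their sum, by identifying two variables;
- deleting an entry $\theta_j$, by setting $x_j=z$.

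Let $\alpha\in A$. The vector $(\alpha,1-\alpha)$ is good. Its tensor square has two entries equal to $\alpha(1-\alpha)$, so $(1,1)$ is good. Merging two entries of $(1,1)\otimes(\alpha,1-\alpha)$ shows that $(1,\alpha,1-\alpha)$ is good.

Take any finite list of monomials in the numbers $\alpha$ and $1-\alpha$ for $\alpha\in A$, with repetitions allowed. It occurs among the entries of a tensor product of the good vectors just found. By deleting and merging, every vector whose entries are nonempty sums of such monomials is good. Each element of $\mathbb S(A)$ is a quotient of two such sums. Clearing denominators shows that $\boldsymbol\beta$ is good.

It remains to impose $\|\bar x\|\le z$. This constraint lifts to copies of $\mathcal P^{1/2}$ [1], which is representable because $(1,1)$ is good. This proves (i).

For the $p$-cone, note that $p-1\in\mathbb S(A)$ if and only if $1/p$ is $A$-admissible. The slice $s=1$, $x=(1-t,z,0,\dots,0)$ has $\varphi(t)\sim(pt)^{1/p}$, so Theorem 4.3 gives necessity. Sufficiency follows from the first part and the standard formulation $(x_j,r_j,s)\in\mathcal P^{1/p}$, $\sum_jr_j=s$. ∎

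**Remark 5.2.** The theorem also covers lifts over any family of generalized power cones. Let $A$ be the set of all their weights. Each member of the family is $\mathfrak P(A)$-representable, and each $\mathcal P^\alpha$ with $\alpha\in A$ is a linear slice of a member. So the two families represent the same sets. Since $1-\alpha_j$ is the sum of the other weights of the same cone, $\mathbb S(A)$ is generated by the weights alone.

### 5.3 A single exponent, and local versus global lifts

**Corollary 5.3.** *Let $\alpha,\beta\in(0,1)$.*

*(i) If $\alpha$ is transcendental, then $\mathcal P^\beta$ lifts to copies of $\mathcal P^\alpha$ if and only if $\beta=f(\alpha)$ for some $f\in\mathbb Q(t)$ that maps $(0,1)$ into $(0,1)$.*

*(ii) If $\alpha$ is algebraic, then $\mathcal P^\beta$ lifts to copies of $\mathcal P^\alpha$ if and only if $\beta\in\mathbb Q(\alpha)$ and every real embedding of $\mathbb Q(\alpha)$ that sends $\alpha$ into $(0,1)$ also sends $\beta$ into $(0,1)$.*

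*Proof.* We first show that $\mathbb S(\{\alpha\})$ consists of the values $f(\alpha)$, where $f\in\mathbb Q(t)$ is finite and positive on $(0,1)$. One inclusion is clear. For the other, remove all factors $t$ and $1-t$ from $f$, and write what remains as a quotient of polynomials positive on $[0,1]$. By Bernstein's theorem, each of these is a positive rational combination of the polynomials $t^i(1-t)^{d-i}$ for some $d$. This proves the description.

Part (i) follows, since a rational function over $\mathbb Q$ is determined by its value at a transcendental number.

In (ii), an embedding that sends $\alpha$ into $(0,1)$ is positive on $\mathbb S(\{\alpha\})$. This gives necessity. Conversely, let $\gamma=P(\alpha)$, with $P\in\mathbb Q[t]$, be positive under all such embeddings. Let $\mu$ be the minimal polynomial of $\alpha$. Then $P$ is positive at the roots of $\mu$ in $[0,1]$, so $P+M\mu^2$ is positive on $[0,1]$ for a large integer $M$. Hence $\gamma\in\mathbb S(\{\alpha\})$. Apply this to $\beta$ and $1-\beta$. ∎

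By [18], the functions in (i) are exactly those for which a finite automaton can turn a coin of unknown bias $t$ into a coin of bias $f(t)$. They include $t/2$ but not $2t$, which gives the example in the introduction. Part (ii) gives algebraic examples. For $\alpha=(2-\sqrt2)/4$, the cone $\mathcal P^{2\alpha}$ does not lift to copies of $\mathcal P^\alpha$, because the conjugate of $\alpha$ lies in $(1/2,1)$.

Our last result shows that, for exponents in the field $\mathbb Q(A)$, the whole obstruction sits at the two singular rays. These are the faces with error bound exponents $\beta$ and $1-\beta$ in [15].

**Corollary 5.4.** *Let $\beta\in\mathbb Q(A)\cap(0,1)$ and $0<\epsilon<1$. Then the cone*

$$\{(w,u,v)\in\mathcal P^\beta\mid\epsilon v\le u\le v/\epsilon\}$$

*is $\mathfrak P(A)$-representable. If $\beta$ is not $A$-admissible, dropping either of the two linear inequalities gives a cone that is not even $\mathfrak P^+(A)$-representable.*

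*Proof.* Consider the exponents $\lambda$ for which $t^\lambda$ is $\mathfrak P(A)$-elementary on $(0,\infty)$. They form a field, by closure under products, quotients, composition and inversion. This field contains $A$, and hence $\beta$. Theorem 3.5, applied to $-t^\beta$, shows that the compact set $\{(w,t)\mid|w|\le t^\beta,\ \epsilon\le t\le1/\epsilon\}$ is representable. Now apply (2.2).

The second assertion follows from Theorem 4.3, applied to the slice $v=1$ or to the slice $u=1$. ∎
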